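# Universality and ∃ℝ-Completeness of Bilevel Risk Programming with Higher-Order Semideviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein showed that bilevel risk programming is NP-hard for average value at risk and for first-order mean-semideviation. This paper determines its complexity for mean-semideviation of any fixed rational order $p\in(1,\infty)$ and rational weight in $(0,1]$. The exact threshold problem is complete for the existential theory of the reals, and its $(k+2)$-stage version, allowing strict or weak thresholds, is complete for level $k$ of the real polynomial hierarchy. Although all costs and constraints are linear, every nonempty compact semialgebraic set defined over $\mathbb Q$ occurs as an optimal solution set, up to a homeomorphic coordinate projection. Some instances therefore have no mixed-integer convex formulation of any size that preserves their optimal solutions. Four sample paths per scenario suffice for this universality, and three do not. With normally distributed cost coefficients, universality holds for every real-valued law-invariant coherent risk measure on $L^m$, $1\le m<\infty$, except the expectation.

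## 1 Introduction

A risk-averse planner who expects to reconsider her decisions later faces a bilevel optimization problem. We study how hard that problem can be in the model of Eckstein [5]. A finite set $\Omega$ of *sample paths*, each of positive probability, is partitioned into *scenarios* $S$, and decisions are made in three stages:

- A vector $x_1$ is chosen from a polyhedron.
- The scenario $S$ becomes known, and a vector $x_2(S)$ is chosen.
- The sample path $\omega\in S$ becomes known, and a vector $x_3(\omega)$ is chosen.

Each decision has a linear cost and obeys linear constraints that may involve the decisions preceding it. Let $x_S$ collect $x_2(S)$ and the $x_3(\omega)$, $\omega\in S$. We write the constraints of scenario $S$ as $B_Sx_S\le g_S(x_1)$, with $g_S$ affine. The total cost is a random variable $Z$, whose restriction to $S$ has the form $Z|S=c_1^\top x_1+C_Sx_S$.

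A risk measure $\rho$ is *coherent* if it is monotone, convex and positively homogeneous, and $\rho(X+t)=\rho(X)+t$ for constants $t$. The *bilevel risk program* is

$$
\begin{array}{ll}
\min & \rho(Z)\\
\mathrm{ST} & x_1\text{ satisfies the first-stage constraints}\\
& x_S\in\operatorname{Arg\,min}\{\rho(Z|S): B_Sx_S\le g_S(x_1)\}\quad\text{for all }S,
\end{array}\tag{1}
$$

where $\rho(Z|S)$ is computed with conditional probabilities. We call a choice of all the variables a *plan*, the outer problem the *leader*, and the inner problems the *followers*.

> **Problem Class** BLRPD($\rho$): **Bilevel Risk Programming, Decision Version**
>
> **Parameter:** A coherent risk measure $\rho$.
>
> **Input:** An instance of (1) with rational data, and $\tau\in\mathbb Q$.
>
> **Output:** "Yes" if some feasible plan has $\rho(Z)\le\tau$, and otherwise "no".

Our main subject is the standard family of mean-semideviations

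$$
\mathrm{MSD}_{\gamma,p}(X)=\mathbb E[X]+\gamma\,\big\|[X-\mathbb E[X]]_+\big\|_p,
$$

which are coherent for $\gamma\in[0,1]$ and $p\ge1$ [11]. Throughout, $\|\cdot\|_p$ is the $L^p$ norm of a random variable or the $\ell_p$ norm of a vector.

Eckstein [5] proved that solving (1) is NP-hard for $\mathrm{MSD}_{\gamma,1}$ and for the average value at risk $\mathrm{AVaR}_\alpha$, using three sample paths. Eckstein, Eskandani and Fan [6] developed the multistage model, again with NP-hardness as the lower bound. Both risk measures are polyhedral, so these models are multilevel linear programs. The complexity of such programs is described by NP and the ordinary polynomial hierarchy [4, 7, 14]. Among nonlinear models, Sinha [13] proves NP-hardness for Stackelberg games with entropic risk. Bolte et al. [3] prove geometric and $\Sigma_2^p$-hardness results for bilevel programs with two freely chosen polynomial objectives. In (1) there is no such freedom, since all players apply one fixed convex functional to the same linear cost.

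The class $\Sigma_k\mathbb R$ consists of the problems reducible in polynomial time to the truth of first-order sentences over the reals with $k$ alternating quantifier blocks, the first existential. Its complementary class is $\Pi_k\mathbb R$. The first level $\exists\mathbb R=\Sigma_1\mathbb R$ contains NP, and the containment is conjectured to be strict.

We also prove lower bounds that need no complexity assumption. Call a class of instances *universal* if, for every nonempty compact semialgebraic $K\subset\mathbb R^d$ defined over $\mathbb Q$, it contains an instance whose set of optimal plans is mapped homeomorphically onto $K$ by projection to $d$ first-stage variables. Properties of this kind originate with Mnëv [9]; see also [1, 8].

The results appear in the following order.

- Section 2 encodes polynomial constraints by linear constraints and norm equations.
- Section 3 shows, for rational $p>1$ and $\gamma\in(0,1]$, that BLRPD($\mathrm{MSD}_{\gamma,p}$) is $\exists\mathbb R$-complete and that its instances are universal.
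- Section 4 shows, for the same measures, that the $(k+2)$-stage problem is $\Sigma_k\mathbb R$-complete when both strict and weak thresholds are allowed.
- Section 5 allows normally distributed costs. It proves universality and $\exists\mathbb R$-hardness for all real-valued law-invariant coherent $\rho\ne\mathbb E$ on $L^m$, $m<\infty$, including both measures of [5].
- Section 6 shows that the construction of Section 3 needs a nonpolyhedral measure and unboundedly many sample paths, unless $\mathrm{NP}=\exists\mathbb R$. It also shows that universality needs a scenario with at least four paths.
- Section 7 discusses what the results leave open.

## 2 Real Arithmetic Revisited

A *nonstrict formula* is built with $\wedge$ and $\vee$ from atoms $f\le0$, where $f$ is an expression in variables, rational constants, $+$, $-$ and $\times$. We use two known results.

**Bounded quantifiers** [12, Corollary 1.3 of the arXiv version]. Fix $k\ge1$. Consider sentences $Q_1\xi_1\cdots Q_k\xi_k\,\varphi(\xi)$ with alternating quantifier blocks, all variables ranging over $[-1,1]$, and $\varphi$ nonstrict. Deciding their truth is $\Sigma_k\mathbb R$-complete if $Q_1=\exists$, and $\Pi_k\mathbb R$-complete if $Q_1=\forall$.

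**Finiteness** [2, Theorem 2.7.2]. Over a real closed field, every closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities.

Apply the second result over the real algebraic numbers. Replace each algebraic coefficient by a new variable, fixed by its minimal polynomial and a closed rational isolating interval. It follows that every compact semialgebraic set defined over $\mathbb Q$ is a homeomorphic coordinate projection of a set

$$
K(\varphi,\zeta)=\{\xi:\|\xi\|_\infty\le\zeta,\ \varphi(\xi)\},
$$

with $\varphi$ nonstrict and $\zeta$ rational. To prove universality it is therefore enough to realize the nonempty sets of this form.

A *spherical system* is a rational polyhedron $P$ in variables $(z,y)$, all with explicit bounds, where $y=(y_1,\dots,y_N)$, $N\ge1$, and $y_j=(u_j,v_j,w_j)\in[0,1]^3$. Its solution set for exponent $p$ and radius $R$ is

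$$
\mathrm{Sol}_{p,R}(P)=\{(z,y)\in P:\|y_j\|_p=R\text{ for all }j\}.
$$

Simulating arithmetic by collinearity and by fixed Euclidean lengths is classical [8, 9]. We need a version that does not depend on the exponent or the radius.

**Proposition 1** *From $(\varphi,\zeta)$ one can construct in polynomial time a spherical system $P$, with $\xi$ among the variables $z$, such that for all $p\in(1,\infty)$ and $R\in[1/2,1]$, projection to $\xi$ maps $\mathrm{Sol}_{p,R}(P)$ homeomorphically onto $K(\varphi,\zeta)$.*

*Proof.* Replace $\wedge$ by $\max$ and $\vee$ by $\min$, so that $\varphi$ asserts that a single expression is nonpositive. Introduce a variable for each subexpression. The relation $h=\max\{f,g\}$ is equivalent to $h\ge f$, $h\ge g$, $(h-f)(h-g)=0$, and minima are handled similarly.

Together with $\|\xi\|_\infty\le\zeta$, this gives linear constraints and product equations $fg=h$ among affine forms. Add the equation $0\cdot0=0$ if there is no other. Each point of $K(\varphi,\zeta)$ extends uniquely to a solution, and no other point extends. Since the expression is a tree, we can compute an integer $D$ of polynomial bit length that bounds all variables and forms at all solutions. We impose these bounds.

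For each product equation, put

$$
f'=\frac{f+D}{2D},\qquad g'=\frac{g+D}{2D},\qquad h'=\frac{h+Df+Dg+D^2}{4D^2}.
$$

The equation becomes $f'g'=h'$, and we may impose $f',g',h'\in[0,1]$. Let $U=(1,f')/8$ and $V=(g',h')/8$. Then $f'g'=h'$ holds exactly when $V$ is a nonnegative multiple of $U$. By the equality case of Minkowski's inequality, this is equivalent to

$$
\|U\|_p+\|V\|_p=\|U+V\|_p.\tag{2}
$$

Each vector $(u,v)\in\{U,V,U+V\}$ is nonnegative and has norm at most $1/2$. For each of them, introduce $r,w\in[0,1]$ and two triples $y_j$, set equal to $(u,v,w)$ and $(r,0,w)$ by linear equations. Both triples have norm $R$ exactly when $r=\|(u,v)\|_p$ and $w=(R^p-r^p)^{1/p}$. We can thus replace (2) by a linear equation among the three variables $r$.

All new variables are uniquely determined by $\xi$. The projection is a continuous bijection between compact sets, hence a homeomorphism. □

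## 3 Complexity of Bilevel Higher-Order MSD Risk Models

Fix rational $p>1$ and $\gamma\in(0,1]$, and let $\rho=\mathrm{MSD}_{\gamma,p}$. We will enforce $\|y_j\|_p=1$ from both sides. If a norm is too large, the leader's semideviation grows. If it is too small, a follower reacts in a way that raises the leader's mean. As in [5], a scenario with a large cost controls which outcomes lie above the mean.

Let $n_0$ be the denominator of $p$, and set

$$
\theta=4^{-n_0},\qquad \delta=\theta^p,\qquad \kappa=\gamma\theta/2.
$$

Let $H\ge7/\delta$ be the $n_0$-th power of an integer, and set

$$
a=\delta\,\frac{6H^p-1}{6H^p-\delta},\qquad b=\frac{1-a}{3},\qquad L=\frac{aH}{2b}.
$$

These numbers are rational and depend only on $p$ and $\gamma$. They satisfy

$$
5\delta/6\le a\le\delta\le1/4,\qquad L\ge7,\qquad aH^p+b\delta/2=\delta H^p.\tag{3}
$$

For $u,v,t\ge0$, let $Y(u,v,t)$ take the values $u$, $v$ and $t$ on three paths of probability $\delta/2$ each, and the value $-\delta(u+v+t)/(2-3\delta)$ on a fourth path. Then

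$$
\mathbb E[Y]=0,\qquad \mathbb E\big[[Y]_+^p\big]=\tfrac{\delta}{2}(u^p+v^p+t^p).
$$

Any affine function of earlier decisions can be made the cost of a sample path, by constraining a third-stage variable of unit cost to equal it. All costs below are imposed in this way.

Given first-stage quantities $u,v,s\in[0,1]$, the *test scenario* $T(u,v,s)$ lets the follower choose $t\in[0,s]$ at the cost

$$
6\big(Y(u,v,t)+\kappa(s-t)\big)-L.
$$

This cost is always negative, because $\kappa\le1/8$ and $L\ge7$. With $r=\|(u,v)\|_p$, its risk is

$$
-L+6\kappa(s+r)+12\kappa\left[\Big(\frac{r^p+t^p}{2}\Big)^{1/p}-\frac{r+t}{2}\right].
$$

For $t\ge0$ the bracket is convex and nonnegative, and it vanishes only at $t=r$. The follower's unique choice is therefore $t=\min\{r,s\}$, and the resulting conditional mean is

$$
6\kappa\big[s-\|(u,v)\|_p\big]_+-L.\tag{4}
$$

Now let the first-stage variables include $y\in[0,1]^{3N}$ and $s\in[0,1]^N$, and consider the following tree:

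- An *anchor* scenario has probability $a$. It offers no choice and has a cost $A$ with conditional mean $H$. In this section $A\equiv H$, but Section 4 will need a random $A$.
- For each $j$, the scenarios $T(u_j,v_j,s_j)$ and $T(s_j,w_j,1)$ have probability $b/N$ each.
- For each $j$, a further scenario of probability $b/N$ offers no choice and has cost $Y(u_j,v_j,w_j)$.

Define

$$
r_j=\|y_j\|_p,\qquad d_j=\big[s_j-\|(u_j,v_j)\|_p\big]_++\big[1-\|(s_j,w_j)\|_p\big]_+,
$$

and let $\Delta=\sum_j(d_j+|r_j-1|)$. The triangle inequality gives $\|(s_j,w_j)\|_p\le r_j+[s_j-\|(u_j,v_j)\|_p]_+$, and hence

$$
r_j\ge1-d_j.\tag{5}
$$

Moreover, $\Delta=0$ if and only if $r_j=1$ and $s_j=\|(u_j,v_j)\|_p$ for all $j$. In that case we call $(y,s)$ *exact*.

**Proposition 2** *Let $W=a\,\mathbb E\big[[A]_+^p\big]+b\delta/2$, the expectation being conditional on the anchor, and let $\beta=\frac12\gamma b\delta\,W^{1/p-1}$. If all followers act optimally, then*

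$$
\rho(Z)\ge\gamma W^{1/p}+\beta\Delta/N,
$$

*with equality when $(y,s)$ is exact.*

*Proof.* A bar denotes the average over $j$. By (4) and $aH=2bL$, the mean of $Z$ is $\mu=6b\kappa\bar d\ge0$. Test scenarios have negative costs, so

$$
\mathrm P\{Z>0\}\le a+3b\delta/2\le2\delta.
$$

We have $[Z]_+\le[Z-\mu]_++\mu\mathbf 1_{\{Z>0\}}$ and $(2\delta)^{1/p}\le2\theta\le1/2$. Taking norms gives

$$
\rho(Z)\ge\mu/2+\gamma\|[Z]_+\|_p=3b\kappa\bar d+\gamma\|[Z]_+\|_p.\tag{6}
$$

The function $f(r)=\big(a\,\mathbb E[[A]_+^p]+b\delta r^p/2\big)^{1/p}$ is convex on $r\ge0$, with $f(1)=W^{1/p}$ and $\gamma f'(1)=\beta$. Also,

$$
\|[Z]_+\|_p^p=a\,\mathbb E\big[[A]_+^p\big]+\frac{b\delta}{2N}\sum_jr_j^p\ \ge\ f(\bar r)^p.
$$

Thus $\gamma\|[Z]_+\|_p\ge\gamma W^{1/p}+\beta(\bar r-1)$.

Jensen's inequality and (3) give $W\ge\delta H^p\ge\delta$, so $\beta\le\gamma b\theta/2=b\kappa$. Substituting in (6),

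$$
\rho(Z)\ge\gamma W^{1/p}+\frac{\beta}{N}\sum_j(3d_j+r_j-1).
$$

By (5), each summand is at least $d_j+|r_j-1|$, which proves the inequality. If $\Delta=0$, then $\mu=0$ and $\|[Z]_+\|_p^p=W$, so equality holds. □

For upper bounds we need the followers' optimality conditions. On a finite space, a coherent $\rho$ has the form $\rho(X)=\max_{q\in\mathcal Q}q^\top X$ for a compact convex set $\mathcal Q$ of probability vectors, and $\partial\rho(X)$ is the set of maximizers. For $\mathrm{MSD}_{\gamma,p}$, Hölder duality gives

$$
\mathcal Q=\big\{q:\ q_\omega=\mathrm P\{\omega\}\big(1+\gamma(h_\omega-\mathbb E[h])\big),\ h\ge0,\ \|h\|_{p/(p-1)}\le1\big\}.\tag{7}
$$

Each follower minimizes a finite convex function over a polyhedron. A feasible $x_S$ is therefore optimal exactly when there are $q_S$ and $\lambda\ge0$ with

$$
q_S\in\partial\rho(Z|S),\qquad C_S^\top q_S+B_S^\top\lambda=0,\qquad \lambda^\top\big(g_S(x_1)-B_Sx_S\big)=0.\tag{8}
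$$

**Proposition 3** *For all rational $p>1$ and $\gamma\in(0,1]$, the problem class $\mathrm{BLRPD}(\mathrm{MSD}_{\gamma,p})$ is $\exists\mathbb R$-complete, and its instances are universal. Both statements hold even if each scenario has at most four sample paths and every $x_2(S)$ and $x_3(\omega)$ is a scalar.*

*Proof.* Given $(\varphi,\zeta)$, take $P$ from Proposition 1. Use the tree above with $A\equiv H$ and first-stage constraints $(z,y)\in P$, $s\in[0,1]^N$. By (3), $\gamma W^{1/p}$ equals the rational number $\tau=\gamma\theta H$.

By Proposition 2, every feasible plan has risk at least $\tau$, with equality precisely when $(y,s)$ is exact. In such a plan, $(z,y)\in\mathrm{Sol}_{p,1}(P)$, and all other variables are continuous functions of $y$. Conversely, each point of $\mathrm{Sol}_{p,1}(P)$ yields such a plan. The feasible plans of risk at most $\tau$ thus project homeomorphically onto $K(\varphi,\zeta)$. This proves universality. It also proves $\exists\mathbb R$-hardness, by the bounded-quantifier result with $k=1$.

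For membership, quantify existentially over the plan and the witnesses in (7) and (8). A fixed rational power $v=u^{i/j}$ of $u\ge0$ is described by $v\ge0$ and $v^j=u^i$, so the resulting sentence has polynomial size. □

By a *mixed-integer convex formulation* of an instance, we mean a problem of minimizing a convex function over a convex subset of some $\mathbb R^n$, with some variables required to be integers, whose optimal solutions project onto the optimal plans.

**Corollary 4** *In any universal class, every real algebraic number is a coordinate of the unique optimal plan of some instance, and some instance has no mixed-integer convex formulation.*

*Proof.* For the first claim, let $K$ be a single point. For the second, let $K$ be the unit circle. In a formulation, the optimal solutions with given values of the integer variables form a convex set. The projection of that set to the circle is convex, so it has at most one point. Countably many points cannot cover the circle. □

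## 4 Complexity of Multilevel Higher-Order MSD Risk Models

We now extend (1) to more stages, in the manner of [6]. Consider an explicitly listed tree whose leaves are all at stage $k+2$. Each node has a decision vector, a linear cost, and linear constraints involving its own and its ancestors' decisions.

Fix the decisions of a node's ancestors. A plan for its subtree is *admissible* if it satisfies the linear constraints and, when the node is at stage $k$ or earlier, is optimal at each child. It is *optimal* if it minimizes $\rho$ of the conditional cost among admissible plans. For $k=1$ this is (1).

> **Problem Class** MLRPD$_k(\rho)$: **Multilevel Risk Programming, Decision Version**
>
> **Parameters:** An integer $k\ge1$ and a coherent risk measure $\rho$.
>
> **Input:** A rational $(k+2)$-stage instance, $\tau\in\mathbb Q$, and a relation $\lhd\in\{\le,<\}$.
>
> **Output:** "Yes" if some plan admissible at the root has $\rho(Z)\lhd\tau$, and otherwise "no".

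Let $k\ge2$, and keep $\rho$ and the constants of Section 3. As in Jeroslow's reduction [7], each quantifier block will belong to one level. The levels must alternate between minimizing and maximizing a variable $e\in[0,1]$, although they share one cost and one risk measure. We arrange this by giving them different conditional means.

Set $M=(k+1)H+1$ and $\mu_\ell=2(k-\ell)M$ for $\ell=1,\dots,k$. For a rational $\varepsilon\in(0,1)$, let the anchor cost take the $k+1$ equally likely values

$$
A_i(e)=\mu_i+M+(-\varepsilon)^{k-i}e\quad(i=1,\dots,k),\qquad A_0(e)=(k+1)H-\sum_{i=1}^kA_i(e).
$$

Its mean is $H$, and $A_0(e)\le0$. Define

$$
F_\ell(e)=\sum_{i=0}^k[A_i(e)-\mu_\ell]_+^p=\sum_{i=1}^{\ell}\Big(\big(2(\ell-i)+1\big)M+(-\varepsilon)^{k-i}e\Big)^p.
$$

All bases in the last sum lie in $[M-1,2kM]$. We can therefore fix $\varepsilon$, depending only on $k$ and $p$, so small that the term $i=\ell$ determines the sign of $F_\ell'$ on $[0,1]$ for every $\ell$. Then $F_\ell$ is strictly increasing when $k-\ell$ is even and strictly decreasing when $k-\ell$ is odd.

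The tree contains a chain of nodes $1,\dots,k$:

- Node $k$ is the root of the tree of Section 3, with the new anchor cost.
- Each node $\ell<k$ has two equally likely children. One is node $\ell+1$. The other starts a side branch that offers no choices and is padded to full depth.
- For $1<\ell<k$, the side branch costs $\mu_\ell+2M$.
- The side branch of node 1 costs $\mu_1+HM$ with probability $\varpi$, and $\mu_1+(2-\varpi H)M/(1-\varpi)$ otherwise.

Here $\varpi=2\delta-2\pi_1/H^p$, where $\pi_\ell=2^{\ell-k}a/(k+1)$ is the probability of each anchor path given node $\ell$. Since $\delta\le\varpi\le2\delta$, the second cost in the side branch of node 1 is below $\mu_1$. That branch has mean $\mu_1+2M$.

Suppose that $(y,s)$ is exact and the test scenarios are played optimally. The conditional mean at node $k$ is then $0=\mu_k$, and by backward induction it is $\mu_\ell$ at node $\ell$. In the subtree of a node $\ell<k$, costs exceeding $\mu_\ell$ occur only in its own side branch and on the anchor paths $1,\dots,\ell$. Its risk is therefore

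$$
\mu_\ell+\gamma\big(\text{constant}+\pi_\ell F_\ell(e)\big)^{1/p}.\tag{9}
$$

At the root, the constant is $\varpi H^pM^p/2$ and $F_1(0)=M^p$. The root's risk at $e=0$ is thus the rational number $\tau=\mu_1+\gamma\theta HM$.

**Proposition 5** *For each fixed $k\ge1$ and all rational $p>1$ and $\gamma\in(0,1]$, the problem class $\mathrm{MLRPD}_k(\mathrm{MSD}_{\gamma,p})$ is $\Sigma_k\mathbb R$-complete. Hardness uses the relation $\le$ for odd $k$ and $<$ for even $k$.*

*Proof.* The proof of Proposition 3 covers $k=1$, so let $k\ge2$.

We first prove membership. The auxiliary variables that evaluate $\rho$ are uniquely determined, so they may be quantified in either way. Optimality at stage $k+1$ has a universal description by definition and an existential one by (8). Hence optimality at stage $k$ has a universal description. Each earlier stage adds one quantifier block, since a plan is optimal when it is admissible and no admissible plan is better. Admissibility at the root is thus a $\Pi_{k-1}$ formula, of polynomial size for fixed $k$. Quantifying over the plan gives a $\Sigma_k$ sentence.

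For hardness, take a bounded sentence $\Psi=Q_1\xi_1\cdots Q_k\xi_k\,\varphi(\xi)$ as in Section 2, with $Q_k=\exists$. Deciding its truth is $\Sigma_k\mathbb R$-hard for odd $k$, and deciding its falsity is $\Sigma_k\mathbb R$-hard for even $k$. Apply Proposition 1 with $\zeta=1$. Write $P$ as the box given by its variable bounds, intersected with affine inequalities $f_i(z,y)\le0$. Let $\Gamma$ bound the $\ell_1$ norms of their coefficient vectors.

Each node $\ell<k$ chooses $\xi_\ell$ in its cube. Node $k$ chooses the other coordinates of $(z,y)$ within the box, together with $s\in[0,1]^N$ and $e\in[0,1]$, subject to

$$
f_i(z,y)\le\Lambda e\quad\text{for all }i,
$$

where $\Lambda$ is chosen as follows. In Proposition 2 we now have $W=aF_k(e)/(k+1)+b\delta/2$. The function $\psi(e)=\gamma W^{1/p}$ is strictly increasing on $[0,1]$. It has a Lipschitz constant $C$, and $\beta\ge\beta_0>0$ on $[0,1]$, where $C$ and $\beta_0$ are rationals independent of $\Psi$. Choose $\Lambda>C\Gamma N/\beta_0$, of polynomial bit length and large enough that $e=1$ is feasible throughout the box.

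Suppose node $k$ makes a feasible choice with $\Delta>0$. Replace each $y_j$ by $y_j/r_j$, or by $(1,0,0)$ if $r_j=0$. Give $s$ its exact value, and replace $e$ by $\min\{1,e+\Gamma\Delta/\Lambda\}$. Each coordinate of $y$ stays in $[0,1]$ and moves by at most $\Delta$, so the new choice is feasible. By Proposition 2, its risk is at most

$$
\psi(e)+C\Gamma\Delta/\Lambda<\psi(e)+\beta_0\Delta/N,
$$

whereas the old risk is at least the right-hand side.

The optimal choices at node $k$ are consequently the exact ones with least $e$. This least value, $V_k(\xi_1,\dots,\xi_{k-1})$, is the minimum of $\max_i[f_i(z,y)]_+/\Lambda$ over a fixed compact set of the remaining variables. It is continuous and nonnegative. By Proposition 1, it vanishes exactly when $\exists\xi_k\,\varphi(\xi)$ holds.

By (9), each node $\ell<k$ minimizes $e$ if $Q_\ell=\exists$ and maximizes $e$ if $Q_\ell=\forall$. By backward induction, it has optimal plans, and all of them have $e=V_\ell(\xi_1,\dots,\xi_{\ell-1})$. Here $V_\ell$ is the corresponding minimum or maximum of $V_{\ell+1}$ over $\xi_\ell$, and is again continuous. Hence $V_1=0$ if and only if $\Psi$ is true.

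For odd $k$, the root's risk increases with $e$, so risk at most $\tau$ is attainable exactly when $\Psi$ is true. For even $k$ it decreases with $e$, so risk below $\tau$ is attainable exactly when $\Psi$ is false. □

## 5 Complexity of Bilevel Risk Models with Normal Costs

In this section only, $\Omega$ is atomless. A *normal instance* of (1) has finitely many scenarios, rational probabilities and constraints, and no third-stage decisions. Given $S$, the cost is an affine function of $(x_1,x_2(S))$ whose coefficients are jointly normal, with rational means and covariances.

Let $\rho\ne\mathbb E$ be a real-valued coherent risk measure on $L^m$, $1\le m<\infty$, that is *law-invariant*, meaning that $\rho(X)$ depends only on the distribution of $X$. Such a $\rho$ is continuous and is the supremum of $\mathbb E[qX]$ over a set of densities $q$ in the dual space [11].

Let $\nu=\rho(G)$ for a standard normal $G$. Some density $q$ in the representation is nonconstant, and we may choose $G$ comonotone with it. Hence $\nu\ge\mathbb E[qG]>0$. A normal cost with mean $\mu$ and standard deviation $\sigma$ has risk $\mu+\nu\sigma$.

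We choose new constants. Fix a rational $\kappa\in(0,\nu)$ and let $c=\kappa/\sqrt{\nu^2-\kappa^2}$. Fix a rational $t_0\in[c/2,c]$, and set

$$
R=t_0/c\in[1/2,1],\qquad \sigma_*=R\sqrt{1+c^2}.
$$

Next we construct a background cost that makes the leader less sensitive to added noise than the followers are. Choose $\eta$ so large that

$$
0<\nu\sigma_*/\sqrt{\eta^2+\sigma_*^2}<\kappa^2/\nu.
$$

Let $G'$ be standard normal and independent of $G$. Approximate $\eta G'$ in $L^m$ by functions $X_n$ of $G'$, each uniformly distributed on a finite list of rationals. The convex functions $\sigma\mapsto\rho(X_n+\sigma G)$ converge pointwise to $\nu\sqrt{\eta^2+\sigma^2}$. Their subgradients at $\sigma_*$ therefore converge to the derivative of this limit.

We can thus fix $X$, uniform on a rational list $h_1,\dots,h_n$, such that $F(\sigma)=\rho(X+\sigma G)$ has a subgradient $\beta\in(0,\kappa^2/\nu)$ at $\sigma_*$. Put $\tau_\rho=F(\sigma_*)$. All these choices depend only on $\rho$.

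**Proposition 6** *Let $\rho\ne\mathbb E$ be a real-valued law-invariant coherent risk measure on $L^m$, $1\le m<\infty$. Normal instances with one decision variable per scenario are universal. For these instances, it is $\exists\mathbb R$-hard to decide whether some feasible plan has risk at most the real constant $\tau_\rho$. It is also $\exists\mathbb R$-hard to decide whether there is more than one optimal plan.*

*Proof.* Take $P$ from Proposition 1, and let the leader choose $(z,y)\in P$. There are $nN$ equally likely scenarios $(i,j)$. In scenario $(i,j)$, the follower chooses $t\in[0,t_0]$ at the cost

$$
h_i+\kappa(t_0-t)+u_jG_1+v_jG_2+w_jG_3+tG_4,
$$

where $G_1,\dots,G_4$ are independent standard normals. With $r_j=\|y_j\|_2$, the follower minimizes $-\kappa t+\nu\sqrt{r_j^2+t^2}$. The unique solution is $t=c\min\{r_j,R\}$. The cost is then normal with mean $h_i+\mu_j$ and standard deviation $\sigma_j$, where

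$$
\mu_j=\kappa c\,[R-r_j]_+,\qquad \sigma_j=\sqrt{r_j^2+c^2\min\{r_j,R\}^2}.
$$

Thus $Z$ is distributed as $X+\mu_J+\sigma_JG$, with $J$ uniform on $\{1,\dots,N\}$ and $X,J,G$ independent. Shifting $J$ cyclically preserves this distribution, and the $N$ shifted variables average to $X+\bar\mu+\bar\sigma G$. Law invariance and convexity give

$$
\rho(Z)\ge\bar\mu+F(\bar\sigma)\ge\tau_\rho+\frac1N\sum_j\big(\mu_j+\beta(\sigma_j-\sigma_*)\big).
$$

If $r_j<R$, the $j$-th summand is $(R-r_j)\sqrt{1+c^2}\,(\kappa^2/\nu-\beta)>0$. If $r_j>R$, it is $\beta(\sigma_j-\sigma_*)>0$. If $r_j=R$, it is zero. When all $r_j=R$, the cost $Z$ is distributed as $X+\sigma_*G$ and has risk $\tau_\rho$.

Every feasible plan therefore has risk at least $\tau_\rho$, with equality exactly when $(z,y)\in\mathrm{Sol}_{2,R}(P)$. Proposition 1 gives universality and the first hardness statement. For the second, apply the construction with $\zeta=1$ to

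$$
(\xi_0=0\wedge\xi=0)\vee(\xi_0=1\wedge\varphi(\xi)).
$$

This formula has more than one solution in the cube exactly when $K(\varphi,1)\ne\emptyset$. □

In particular, Corollary 4 applies to normal instances with $\mathrm{MSD}_{\gamma,1}$, $\gamma\in(0,1]$, or $\mathrm{AVaR}_\alpha$, $\alpha\in(0,1)$.

## 6 Limits of the Finite Construction

We return to finite $\Omega$ and show which features of Proposition 3 are necessary. Part (a) below is the usual complementarity argument for bilevel linear programs; compare [4].

**Proposition 7**

*(a) Suppose that the dual set $\mathcal Q$ of $\rho$ is the projection of a rational polyhedron whose inequalities can be computed from the probabilities in polynomial time. Then $\mathrm{BLRPD}(\rho)\in\mathrm{NP}$. This covers $\mathrm{AVaR}_\alpha$, $\mathrm{MSD}_{\gamma,1}$ and $\mathrm{MSD}_{\gamma,\infty}$ with rational parameters.*

*(b) For rational $p>1$ and $\gamma\in(0,1]$, the restriction of $\mathrm{BLRPD}(\mathrm{MSD}_{\gamma,p})$ to any fixed number of sample paths is in NP.*

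*(c) For any coherent $\rho$, if each scenario has at most three sample paths, then the feasible set of (1) is a finite union of polyhedra. Such instances are not universal.*

*Proof.* For a set $I$ of rows of $B_S$, let $\mathcal C_{S,I}$ be the polyhedral cone of vectors $q$ such that $-C_S^\top q$ is a nonnegative combination of those rows. By (8), a plan satisfying the linear constraints is feasible exactly when each $S$ has a set $I_S$ of tight rows with

$$
\partial\rho(Z|S)\cap\mathcal C_{S,I_S}\ne\emptyset.\tag{10}
$$

(a) Here $\rho(X)$ is the value of a linear program with objective vector $X$. The condition $q_S\in\partial\rho(Z|S)$ amounts to primal feasibility, dual feasibility and complementary slackness for this program. The condition $\rho(Z)\le\tau$ amounts to the existence of a dual solution of value at most $\tau$. After guessing the sets $I_S$ and the complementarity patterns, we are left with a linear feasibility problem of polynomial size.

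(b) Guess the sets $I_S$. Consider the cost vectors $Z$ of the plans that satisfy the linear constraints with these rows tight. This set, like each cone $\mathcal C_{S,I_S}$, is a linear image in dimension at most $|\Omega|$ of a rational polyhedron of polynomial description size.

Each such polyhedron is generated by points and rays of polynomial bit length. By Carathéodory's theorem, any point of its image is generated by the images of at most $|\Omega|+1$ of them. Guess these generators, and verify that they are points or recession directions of the respective polyhedra.

It remains to decide whether some combinations of them satisfy (10) and $\rho(Z)\le\tau$. By (7), this is an existential sentence with a bounded number of variables and bounded degree. Such sentences are decidable in polynomial time [10].

(c) By (10), it suffices to prove the following for $|S|\le3$ and a polyhedral cone $\mathcal C$: the set

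$$
\{X\in\mathbb R^S:\partial\rho(X)\cap\mathcal C\ne\emptyset\}
$$

is a finite union of polyhedra. This set is the union of the normal cones of $\mathcal Q$ at the points of $\mathcal Q\cap\mathcal C$. If $\mathcal Q$ is a point or a segment, it has finitely many normal cones, all polyhedral, and we are done.

Otherwise $\mathcal Q$ is a convex body in the plane of the probability simplex. We work in that plane by factoring out constant $X$. Interior points contribute only the zero normal. A closed half-plane meets the boundary curve of $\mathcal Q$ in a closed connected set, possibly empty. Hence $\mathcal C$ meets this curve in finitely many closed arcs, counting points and the whole curve as arcs.

The outer unit normals along such an arc form a compact connected subset of the unit circle. They generate a closed sector, which is a finite union of polyhedral cones. This proves the claim.

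The optimal set, if nonempty, is the intersection of the feasible set with a sublevel set of the convex function $\rho(Z)$. It is a finite union of convex sets, so it cannot project onto a circle. □

## 7 Brief Concluding Remarks

For the two risk measures of [5] on finite spaces, the threshold problem lies in NP, so NP-hardness is the right lower bound. Raising the order of the semideviation to any rational $p>1$ makes the problem $\exists\mathbb R$-complete, and it returns to NP at $p=\infty$. Unless $\mathrm{NP}=\exists\mathbb R$, no reduction using a fixed tree, such as the three-path tree of [5], could reveal this difference.

Eckstein suggested that solution methods would need implicit enumeration. Corollary 4 limits what enumeration can achieve for the models of Sections 3 and 5: in general, even countably many convex subproblems cannot describe the optimal set exactly. Our results concern exact thresholds and exact optimal sets, and do not rule out enumerative methods that work to a given tolerance.

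On finite spaces, our lower bounds cover only the semideviation family. We leave open which other nonpolyhedral coherent risk measures are universal there.

## References

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is ∃ℝ-complete. In *Proc. 50th ACM Symposium on Theory of Computing*, 2018. arXiv:1704.06969.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real algebraic geometry*. Springer, Berlin, 1998.

[3] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter. Geometric and computational hardness of bilevel programming. arXiv:2407.12372, 2024.

[4] C. Buchheim. Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. *Oper. Res. Lett.*, 51(6), 2023.

[5] J. Eckstein. Complexity of bilevel coherent risk programming. RUTCOR Research Report 17-2012, Rutgers University, 2012.

[6] J. Eckstein, D. Eskandani, and J. Fan. Multilevel optimization modeling for risk-averse stochastic programming. *INFORMS J. Comput.*, 28(1), 2016.

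[7] R. G. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. *Math. Programming*, 32(2):146–164, 1985.

[8] M. Kapovich and J. J. Millson. Universality theorems for configuration spaces of planar linkages. *Topology*, 41(6), 2002.

[9] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and geometry: Rohlin Seminar*, volume 1346 of *Lecture Notes in Math.* Springer, 1988.

[10] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 13(3):255–299, 1992.

[11] A. Ruszczyński and A. Shapiro. Optimization of convex risk functions. *Math. Oper. Res.*, 31(3):433–452, 2006.

[12] M. Schaefer and D. Štefankovič. Beyond the existential theory of the reals. *Theory Comput. Syst.*, 68, 2024. arXiv:2210.00571.

[13] A. Sinha. Stackelberg games with convex risk measures. arXiv:2611.28974, 2026.

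[14] N. Sugishita and M. Carvalho. Decision problems in multilevel linear programming. arXiv:2605.04929, 2026.
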